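# Closed-Form Variants for Almost-Sure Termination of Invertible Polynomial Loops with Finitely Many Exit States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Completeness theorems for almost-sure termination promise a super-martingale variant, but they build it from the program's own unknown hitting probabilities. This paper gives a class of loops for which the variant can always be written down. The loops have any number of variables over a field of characteristic zero, updated by polynomial maps with polynomial inverses. They have constant rational probabilities, demonic choice, a strongly connected finite control and finitely many exit states.

We prove that such a loop, if it terminates almost surely from a given state, is either finite-state or a walk on $\mathbb Z$ or $\mathbb Z^2$ with finite control. It has a variant given, outside a finite set, by one of two fixed formulas in at most two ghost counters. Over the rationals, almost-sure termination is therefore semi-decidable for the class. It is decidable when the updates are affine and there is no demonic choice, although termination with positive probability is undecidable even then. The main step extends Pólya's recurrence theorem to orbits of groups of polynomial automorphisms.

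## 1 Introduction

A probabilistic loop is *almost-surely terminating* (AST) if it stops with probability one however its demonic choices are resolved. McIver, Morgan, Kaminski and Katoen [2018] prove AST by means of a real-valued *variant*, which must not increase in expectation and must make a specified amount of progress. They asked for which programs a variant is guaranteed to exist. For the two-dimensional symmetric random walk they could argue that one exists, but could not exhibit it.

Majumdar and Sathiyanarayana [2025] have since shown that the rule is relatively complete, and have given an explicit proof for that walk. Their general variant is an infinite sum of reachability probabilities, however, and checking it needs an oracle for arithmetic. In general this is unavoidable, because AST is $\Pi^0_2$-complete [Kaminski and Katoen 2015]. What remains is to find out *when a variant can be written down and checked*.

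Consider two loops, in which $\oplus$ is uniform probabilistic choice:

$$\texttt{while}\,(x\ne1)\ \{\,x:=2x\ \oplus\ x:=3x\ \oplus\ x:=x/6\,\}\tag{1}$$

$$\texttt{while}\,((x,y)\ne(0,0))\ \{\,x:=x{+}1\ \oplus\ x:=x{-}1\ \oplus\ y:=y{+}x\ \oplus\ y:=y{-}x\,\}\tag{2}$$

Program (1) is AST from $x=6$, because it is a planar random walk in disguise. Program (2) has only two variables, both of them martingales, but it is not AST from $(1,0)$. In both loops every assignment can be undone, and there are finitely many exit states. Loops of this kind can have very complicated reachable sets: even with linear assignments, it is undecidable whether the exit can be reached at all.

**The contribution of this paper** is to answer three questions about this class, which is defined precisely in §3.1.

**(A) Structure.** An AST loop of the class is finite-state, or is a walk on $\mathbb Z$ or $\mathbb Z^2$ with finite control. The number of variables and the degrees of the assignments make no difference.

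**(B) Variants.** Every AST loop of the class, with or without demonic choice, has a variant consisting of a finite table and one of two fixed formulas.

**(C) Algorithms.** Over $\mathbb Q$ these variants give a complete system of finite certificates, which need no oracle. For affine assignments without demonic choice, AST is decidable in every dimension.

## 2 Overview

Informally, the argument is this:

> Run a loop with invertible polynomial assignments. If the assignments essentially commute, the state is described by counting how often each was used, and Pólya's theorem permits at most two counters. If they do not, their commutators spread the state out at least as fast as a third counter would.

Section 3 gives the definitions. Section 4 states and proves the results, and Section 5 applies them to examples. Sections 6 and 7 relate them to the mathematical and the verification literature. Section 8 examines the hypotheses.

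## 3 Preliminaries

### 3.1 Invertible Loops

Let $K$ be a field of characteristic zero. A *polynomial automorphism* of $K^n$ is a polynomial map with a polynomial inverse. Examples are invertible affine maps, assignments $x_i:=x_i+P$ where the polynomial $P$ does not mention $x_i$, and their compositions.

**Definition 3.1 (Invertible loop).** An *invertible loop* has a finite set $Q$ of *modes*, states $(q,x)\in Q\times K^n$, an initial state $(q_0,x_0)$, and a *finite* set $F$ of *exit states*. Each mode has a finite non-empty set of *actions*. An action is a probability distribution on finitely many *branches*. Each branch $e$ has a positive rational probability, a polynomial automorphism $f_e$, and a next mode. The *mode graph*, whose edges are the branches, must be strongly connected.

While the state is outside $F$, the demon chooses an action of the current mode and a branch $e$ is drawn from it. Then $x$ becomes $f_e(x)$ and the mode is updated. △

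A single mode already covers every pGCL loop body built from invertible assignments by sequencing, demonic choice and probabilistic choice with constant rational probabilities.

The loop is AST if it reaches $F$ with probability one against every demon, including randomised and history-dependent ones. This agrees with the weakest pre-expectation definition [Gretz et al. 2014]. The *uniform demon* chooses actions uniformly at random. We write $R$ for the set of non-exit states that the loop can reach. An AST loop is also AST from every state of $R$.

Choose a spanning tree of the mode graph directed away from $q_0$, and let $\tau_q$ be the composite update along its path to $q$. Using the coordinate $\tau_q^{-1}x$ in mode $q$ makes every tree update the identity. We assume this has been done. Let $\Gamma$ be the group generated by the updates, and let $O=\Gamma x_0$ be the orbit of $x_0$. Then $R\subseteq Q\times O$.

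### 3.2 Invariants and Variants

An *invariant* is a set $I$ that contains the initial state and all successors of its own non-exit states. We write $E_a$ for expectation over one iteration with action $a$.

**Theorem 3.2 (Variant rule; McIver et al. 2018, Thm. 4.1).** *Let $I$ be an invariant, let $V:I\to\mathbb R_{\ge0}$, and let $p,d$ be positive antitone functions. Suppose that at every non-exit state of $I$, and for every action $a$, we have $V>0$ and $E_aV\le V$, and that $V$ decreases by at least $d(V)$ with probability at least $p(V)$. Then the loop is AST from every state of $I$.*

Call $V:I\to\mathbb R_{\ge0}$ a *strict variant* if every set $\{V\le v\}$ is finite and $E_aV<V$ for all non-exit states and all actions.

A strict variant satisfies the rule with constant $p$. Take $p$ to be the least branch probability. Take $d(v)$ to be the minimum of $1$ and the finitely many values of $V-E_aV$ at non-exit states with $V\le v$. Every action has a branch on which the new value is at most $E_aV$, which gives the required progress.

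### 3.3 Lattice Forms

A *lattice loop of rank $r$* is an invertible loop on states $(q,z)\in Q'\times\mathbb Z^r$ in which each branch $e$ adds a constant vector $\delta_e$ to $z$. Its transition graph, ignoring exits and edge directions, must be connected.

A *lattice form* of an invertible loop is a lattice loop together with a finite-to-one map $\Phi$ from its states to those of the original. The map must preserve the initial state, the actions and the branches, and the new exit set is $\Phi^{-1}(F)$. At the source level, this adds a finite-range ghost variable and $r$ ghost counters, which together determine the program variables. Termination is unaffected.

## 4 Closed-Form Variants for Invertible Loops

### 4.1 Statement of the Results

**Theorem 4.1 (Closed-form completeness).** *An invertible loop is AST if and only if one of the following holds.*

*(i) It has a finite invariant with a strict variant.*

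*(ii) It has a lattice form of rank 1 with an invariant $I$ and a strict variant $V$. Up to finitely many states, $I$ consists of one or both of the half-lines $\{\sigma z>0\}$, for $\sigma=\pm1$. On each of those, outside a finite set,*

$$V=C+\sqrt Y+\frac{c(q)}{Y^2},\qquad Y=\sigma z+b(q).\tag{3}$$

*(iii) It has a lattice form of rank 2 with a cofinite invariant and a strict variant $V$. Outside a finite set,*

$$V=C+\log\Lambda-\frac{\Lambda+1}{\Lambda^2}\,\mathrm{Re}\,\frac{u(q)}{Y^2}+\frac{c(q)}{|Y|^3},\qquad Y=T(z+b(q)),\quad\Lambda=\log|Y|^2.\tag{4}$$

*Here $C$ and $c(q)$ are real, $b(q)\in\mathbb R^r$, $u(q)\in\mathbb C$, and $T:\mathbb R^2\to\mathbb C$ is a real-linear isomorphism.*

Minimising $V$ over the fibres of $\Phi$ in $I$ gives a strict variant on the original states.

**Theorem 4.2 (Algorithms).** *For invertible loops over $\mathbb Q$:*

*(a) AST is semi-decidable.*

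*(b) AST is decidable if the updates are affine and every mode has only one action.*

Both theorems rest on a fact about orbits that involves no probability. For a finite generating set $\Sigma$ of $\Gamma$ and a finite $A\subseteq O$, let $|\partial A|=\sum_{f\in\Sigma}|fA\setminus A|$.

**Theorem 4.3 (Dichotomy for orbits).** *Let $\Gamma$ be a finitely generated group of polynomial automorphisms of $K^n$, where $K$ has characteristic zero, and let $O=\Gamma x_0$. Then one of the following holds.*

*(I) There is $\gamma>0$ such that $|\partial A|\ge\gamma|A|^{2/3}$ for every finite $A\subseteq O$.*

*(II) Some finite-index subgroup $H$ acts on $Hx_0$ as $\mathbb Z^r$ with $r\le2$. That is, the stabiliser $S$ of $x_0$ in $H$ is normal in $H$, and $H/S\cong\mathbb Z^r$.*

Inequality (I) is the isoperimetric inequality of $\mathbb Z^3$, so its exponent cannot be improved.

### 4.2 Proof of Theorem 4.3

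The strategy has four steps.

- **A.** Over the $\ell$-adic integers, each element of a finite-index subgroup lies on the flow of a vector field.
- **B.** If two such elements do not commute on the orbit, their fields have a useful non-zero bracket.
- **C.** That bracket gives about $m^3$ words of length $O(m)$ that send a point to distinct places, simultaneously for all points of a ball.
- **D.** Averaging over those words gives (I).

**A. Passing to flows.** Translate so that $x_0=0$. A finitely generated field of characteristic zero embeds in $\mathbb Q_\ell$, for infinitely many primes $\ell$, with any prescribed finite subset going into $\mathbb Z_\ell$ [Cassels 1976]. So we may assume that the generators and their inverses have coefficients in $\mathbb Z_\ell$, with $\ell$ odd. Then $\Gamma$ permutes each finite set $(\mathbb Z/\ell^m\mathbb Z)^n$.

Let $\Gamma_0$ be the finite-index subgroup that fixes every point of $(\ell\mathbb Z/\ell^2\mathbb Z)^n$. Its elements satisfy $g(0)\equiv0\pmod{\ell^2}$ and $Dg(0)\equiv\mathrm{id}\pmod\ell$. Until the end of Step C we rescale, replacing $g(x)$ by $\ell^{-1}g(\ell x)$. Every $g\in\Gamma_0$ is now congruent to the identity modulo $\ell$, coefficient by coefficient.

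Call a power series *restricted* if its coefficients lie in $\mathbb Z_\ell$ and tend to zero. For odd $\ell$ and such a $g$, Theorem 1 of Poonen [2014] gives a tuple $g^t(x)$ of restricted series in $(t,x)$ that equals the $t$-th iterate of $g$ for every $t\in\mathbb N$. Since $\mathbb N$ is dense in $\mathbb Z_\ell$, we have $g^{s+t}=g^s\circ g^t$ for all $s,t\in\mathbb Z_\ell$. Thus the vector field $X_g=\partial_tg^t|_{t=0}$ satisfies $\partial_tg^t(x)=X_g(g^tx)$.

Let $O_0=\Gamma_0x_0$. Its closure $M$ in $\mathbb Z_\ell^n$ is preserved by all these flows. In Steps B and C we suppose that some $g,h\in\Gamma_0$ do not commute on $O_0$.

**B. A non-zero bracket.** Write $[U,V]=DV\cdot U-DU\cdot V$ and $Z=[X_g,X_h]$. We claim that there are $y\in O_0$ and $k\in\{g,h\}$ such that

- **(B1)** $X_k(y)$ and $Z(y)$ are linearly independent, or
- **(B2)** $[X_k,Z](y)\ne0$.

First suppose that $Z$ vanishes on $O_0$, and hence on $M$. For $y\in M$, the restricted series $Dg^t(y)^{-1}X_h(g^ty)$ has $t$-derivative $Dg^t(y)^{-1}Z(g^ty)=0$, so it is constant. Hence $X_h(gy)=Dg(y)X_h(y)$ on $M$. It follows that $g(h^ty)$ and $h^t(gy)$ are both power-series solutions of $\dot x=X_h(x)$, with the same initial value. In characteristic zero they must be equal. Putting $t=1$ shows that $g$ and $h$ commute on $O_0$, a contradiction.

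So $Z(y)\ne0$ for some $y\in O_0$. Then $X_g(y)$ and $X_h(y)$ are not both zero, and by symmetry we may take $X_g(y)\ne0$.

Suppose that (B1) fails throughout $O_0$, and hence throughout $M$. Put $\beta(t)=g^ty$. For $t$ near $0$ both $Z(\beta)$ and $\beta'=X_g(\beta)$ are non-zero, so $X_h(\beta)=\alpha\beta'$ for an analytic scalar function $\alpha$.

Whenever $U(\beta)=\lambda\beta'$ and $V(\beta)=\mu\beta'$, the chain rule gives $[U,V](\beta)=(\lambda\mu'-\mu\lambda')\beta'$. Therefore

$$Z(\beta)=\alpha'\beta',\qquad[X_g,Z](\beta)=\alpha''\beta',\qquad[X_h,Z](\beta)=(\alpha\alpha''-\alpha'^2)\beta'.$$

Since $\alpha'(0)\ne0$, the last two cannot both vanish at $t=0$. This gives (B2).

**C. Many short words.** For maps $f,f'$ write $\langle f,f'\rangle=(ff')^{-1}f'f$. Consider the following words $w(t)$, with $\nu=1,2,3$ parameters respectively:

$$k^{t_1},\qquad\langle g^{t_1},h^{t_2}\rangle,\qquad\langle k^{t_3},\langle g^{t_1},h^{t_2}\rangle\rangle.$$

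For integer parameters each is an element of $\Gamma_0$ of word length $O(\max|t_i|)$. Each is the identity when any one parameter is zero, so

$$w(t)(x)=x+t_1\cdots t_\nu\,G(t,x)\tag{5}$$

with $G$ restricted.

To find $G(0,x)$, calculate modulo the squares of the parameters. When $\lambda^2=\mu^2=0$ we have $\langle\mathrm{id}+\lambda U,\ \mathrm{id}+\mu V\rangle=\mathrm{id}+\lambda\mu[U,V]$. So the vectors $\xi_\nu=G(0,y)$ are

$$\xi_1=X_k(y),\qquad\xi_2=Z(y),\qquad\xi_3=[X_k,Z](y).$$

We use $\nu=1,2$ in case (B1), and $\nu=3$ in case (B2). For an integer $a\ge1$ define

$$B=y+\ell^a\mathbb Z_\ell^n,\qquad\mathcal C_\nu=\{\lambda(\xi_\nu+\eta):\ \lambda\in\mathbb Q_\ell\setminus\{0\},\ \eta\in\ell^a\mathbb Z_\ell^n\}.$$

Take $a$ so large that the cones $\mathcal C_\nu$ in use do not contain $0$, and that in case (B1) they are disjoint. If $x\in B$ and all $t_i\in\ell^a\mathbb Z$, then $w(t)x\in B$ and $G(t,x)\equiv\xi_\nu\pmod{\ell^a}$.

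For $j\ge0$ write $j=j_1+\dots+j_\nu$ with $0\le j_i\le\lceil j/\nu\rceil$, and put $w_j=w(\ell^{a+j_1},\dots,\ell^{a+j_\nu})$. This word has length $O(\ell^{j/\nu})$. By (5) it moves each point of $B$ by a vector $\ell^{\nu a+j}(\xi_\nu+\eta)$ with $\eta\in\ell^a\mathbb Z_\ell^n$.

Let $\mathcal W_\nu(m)$ be the list of the $\ell^{\nu m}$ words

$$w_{\nu m-1}^{\,e_{\nu m-1}}\cdots w_1^{\,e_1}w_0^{\,e_0},\qquad0\le e_j<\ell.$$

Summing a geometric series shows that each has length $O(\ell^m)$.

Apply two different words $w,w'$ of this list to a point $x\in B$, and let $j$ be the least index at which their digits differ. The factors with smaller indices act first, and bring $x$ to the same point of $B$. Adding up the remaining moves gives

$$wx-w'x\ \in\ \lambda\xi_\nu+\ell^{\nu a+j}\,\ell^a\mathbb Z_\ell^n,\qquad\lambda=\sum_{i\ge j}(e_i-e_i')\,\ell^{\nu a+i}.$$

The valuation of $\lambda$ is exactly $\nu a+j$. Hence $wx-w'x\in\mathcal C_\nu$.

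In case (B2), therefore, the words of $\mathcal W_3(m)$ send $x$ to distinct points.

In case (B1) use the words $k^{\ell^ai}w$, with $0\le i<\ell^m$ and $w\in\mathcal W_2(m)$. If $k^{\ell^ai}wx=k^{\ell^ai'}w'x$, then

$$w'x-wx=k^{\ell^a(i-i')}(wx)-wx.$$

The left side is zero if $w=w'$, and lies in $\mathcal C_2$ otherwise. The right side is zero if $i=i'$, and lies in $\mathcal C_1$ otherwise. So $w=w'$ and $i=i'$.

In both cases we have $\ell^{3m}$ words of length $O(\ell^m)$ that send each point of $B$ to distinct points.

**D. Averaging.** In the original coordinates, $B$ is a residue class modulo $\ell^{a+1}$. The group $\Gamma$ permutes transitively the finitely many such classes that meet $O$. Replacing $B$ by $B\cap O$, we have shown:

> (∗) Finitely many $\Gamma$-translates of $B$ cover $O$. For every $N$ there are at least $N$ words of length $O(N^{1/3})$ that send each point of $B$ to distinct points.

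Now suppose instead that $\Gamma_0$ acts on $O_0$ as an abelian group. That group is finitely generated and acts freely and transitively. Passing to a finite-index subgroup $H$ makes it $\mathbb Z^r$. If $r\le2$ we have (II). If $r\ge3$, then (∗) holds with $B=Hx_0$ and the words $g_1^{i_1}g_2^{i_2}g_3^{i_3}$, where $g_1,g_2,g_3$ represent independent elements of $\mathbb Z^r$.

It remains to derive (I) from (∗). Let $J$ translates cover $O$, and let $A$ be finite and non-empty. Some translate $\tau B$ contains at least $|A|/J$ points of $A$. Take the words $w$ given by (∗) for $N=2|A|$.

For each $x\in A\cap\tau B$ the points $w\tau^{-1}x$ are distinct, so at least half of them lie outside $A$. Hence one element $f=w\tau^{-1}$ satisfies $|fA\setminus A|\ge|A|/(2J)$. The quantity $|fA\setminus A|$ is subadditive in $f$ and unchanged by inverting $f$. It is therefore at most $|\partial A|$ times the word length of $f$, and that length is $O(|A|^{1/3})$. This proves (I). ∎

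### 4.3 Proof of Theorem 4.1

The "if" direction follows from §3.2. For the converse we proceed as follows.

- **A.** An AST loop with infinite $R$ has a lattice form of rank 1 or 2.
- **B.** AST forces finitely many linear conditions on that lattice loop.
- **C.** Under those conditions, formula (3) or (4) decreases in expectation outside a finite set.
- **D.** Changing finitely many values then gives a strict variant.

**A. Reduction to a lattice.** Assume (I). We show that only boundedly many states of $Q\times O$ reach $F$ almost surely under the uniform demon.

Let $P$ be that demon's Markov chain on $Q\times O$, run without exits, and let $\mu$ be the stationary distribution of its modes. The updates are bijections, so the measure $\mu(q,x)=\mu(q)$ is invariant. For finitely supported $\varphi$ it follows that

$$\mathcal E(\varphi):=\tfrac12\sum_{s,s'}\mu(s)P(s,s')\,(\varphi(s)-\varphi(s'))^2=\sum_s\mu(s)\,\varphi(s)\,(\varphi-P\varphi)(s).$$

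Let $\varphi$ be the probability of reaching $F$ without leaving a given finite set. Only states of $F$ contribute to the last sum, so $\mathcal E(\varphi)\le|F|$.

For a finitely supported $\psi\ge0$ on $O$, applying (I) to the level sets of $\psi$ gives

$$\|\psi\|_{3/2}\le\int_0^\infty|\{\psi>t\}|^{2/3}\,dt\le\gamma^{-1}\sum_{f\in\Sigma,\,x\in O}|\psi(fx)-\psi(x)|.$$

Apply this to $\psi^4$ and use the Cauchy–Schwarz inequality. The result is

$$\|\psi\|_6^2\le C_1\sum_{f,x}(\psi(fx)-\psi(x))^2.$$

Take $\Sigma$ to be the set of updates, and $\psi=\varphi(q,\cdot)$. The states $(q,x)$ and $(q,f_ex)$ are joined by an undirected path consisting of tree branches and the branch $e$. So the right side is at most $C_2\mathcal E(\varphi)\le C_2|F|$.

As the finite set grows, $\varphi$ increases to the probability of reaching $F$. Thus at most $|Q|(C_2|F|)^3$ states reach $F$ almost surely. This bound is computable from $\gamma$ and the loop.

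For an AST loop with infinite $R$, therefore, (II) holds. Let $g_1,\dots,g_r$ represent a basis of $H/S$, and write $g^z=g_1^{z_1}\cdots g_r^{z_r}$. Let $\rho_1=\mathrm{id},\rho_2,\dots,\rho_N$ represent the left cosets of $H$. For each $e$ and $i$ there are unique $j$ and $\delta$ with $f_e\rho_i\in\rho_jg^\delta S$. Let branch $e$ take $(i,z)$ to $(j,z+\delta)$, and put

$$\Phi(q,i,z)=(q,\rho_ig^zx_0).\tag{6}$$

This is a lattice form with modes $(q,i)$:

- The map $\Phi$ preserves branches by construction, and it is injective in $z$.
- The transition graph is connected, because tree branches change only $q$ and the updates generate a transitive action on $\Gamma/S$.
- The new mode graph is connected and has the strictly positive stationary distribution $\mu(q)/N$. So it is strongly connected.

Since $R$ is infinite, $r$ is 1 or 2.

**B. Conditions forced by AST.** We now consider any AST lattice loop of rank 1 or 2 with infinite $R$, and write $q$ for its mode. For a function $b$ on modes, let $\nabla b(a)$ be the expected change of $b$ under action $a$.

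A *frequency* is a probability vector $\pi$ on the actions such that $\pi\cdot\nabla b=0$ for every $b$. A strictly positive frequency gives the long-run use of the actions by the demon who, in each mode, chooses with probabilities proportional to $\pi$. The uniform demon has a positive frequency $\pi_0$, so the positive frequencies are dense among all frequencies.

For a real function $k$ on actions, Farkas' lemma gives the following.

- **(F1)** If $\pi\cdot k\le0$ for all positive frequencies, then $k+\nabla b\le0$ for some $b$.
- **(F2)** If $\pi\cdot k=0$ for all positive frequencies, then $k+\nabla b=0$ for some $b$.
- **(F3)** If no frequency is supported on a given set of actions, then some $c$ has $\nabla c\le-1$ on that set.

Define the *drift* $m(\pi)=\sum_a\pi(a)E_a\delta$. Fix a positive $\pi$ and $\varepsilon>0$. By the strong law of large numbers there is $C_0$ such that, with probability at least $1/2$, the walk run without exits satisfies $|z_t-z_0-t\,m(\pi)|\le C_0+\varepsilon t$ for all $t$. Every $(q,z)\in R$ reaches the finite set $F$ almost surely. So there is a constant $C_\varepsilon$ such that each such state satisfies

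$$|z+t\,m(\pi)|\le C_\varepsilon+\varepsilon t\quad\text{for some }t\ge0.\tag{7}$$

Below, $\Delta$ denotes the change of $Y$ in one iteration.

*Rank 1.* Let $R$ be unbounded in direction $\sigma$. By (7), we have $\sigma m(\pi)\le0$ for every positive $\pi$. By (F1) there is $b$ such that $Y=\sigma z+b(q)$ satisfies

$$E_a\Delta\le0\quad\text{for every action }a.\tag{8}$$

*Rank 2, first moments.* The displacements of closed walks at a fixed mode span $\mathbb R^2$. Otherwise a non-zero linear form in $z$, plus a function of the mode, would be constant along all branches, contrary to connectedness.

Suppose that $m=m(\pi)\ne0$ for a positive $\pi$. By (7), the directions $z/|z|$ of states in $R$ tend to $-m/|m|$ as $|z|\to\infty$. Choose a closed walk whose displacement $\delta^*$ is not parallel to $m$. From a distant state $(q,z)\in R$, go to the mode of that walk and repeat it forever.

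This path stays within a bounded distance of the line $z+\mathbb R\delta^*$, which is far from the origin. So it avoids $F$ and lies in $R$. Its directions tend to $\delta^*/|\delta^*|$, which is a contradiction.

All drifts therefore vanish, and by (F2) some $z+b(q)$ is a martingale under every action. By connectedness, the covariance of its increments under $\pi_0$ is non-degenerate. Choose $T$ to make that covariance isotropic, and let $Y=T(z+b(q))$. Define

$$\kappa(\pi)=\sum_a\pi(a)E_a\Delta^2\in\mathbb C,\qquad v(\pi)=\sum_a\pi(a)E_a|\Delta|^2.$$

Isotropy means that $\kappa(\pi_0)=0$. For a smooth real function $\varphi$, Taylor's formula in complex notation is

$$E_a\varphi(Y+\Delta)-\varphi(Y)=\varphi_{Y\bar Y}\,E_a|\Delta|^2+\mathrm{Re}\,(\varphi_{YY}\,E_a\Delta^2)+O(|D^3\varphi|),\tag{9}$$

where the last term is bounded using the third derivatives within one step of $Y$.

*Rank 2, second moments.* We claim that $\kappa(\pi)=0$ for every positive $\pi$. Suppose that $\kappa(\pi_1)\ne0$, and rotate $T$ so that this number is real. We construct a demon who escapes.

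For small $|t|$, the vector $\pi_0+t(\pi_1-\pi_0)$ is a positive frequency. Along this line $\kappa/v$ is real, vanishes at $t=0$, and has non-zero derivative there. So for small $\eta>0$ there is a smooth $2\pi$-periodic family of positive frequencies $\pi^\theta$ with

$$\kappa(\pi^\theta)=-\eta\cos2\theta\ v(\pi^\theta).$$

The demon plays according to $\pi^\theta$ with $\theta=\arg Y$. Averaged over $\pi^\theta$, the main term of (9) is $v(\pi^\theta)\mathcal L\varphi$, where

$$\mathcal L\varphi=\varphi_{Y\bar Y}-\eta\cos2\theta\ \mathrm{Re}\,\varphi_{YY}.$$

For $\psi=\log|Y|^2+\frac\eta8\cos4\theta$ we calculate

$$|Y|^2\mathcal L\psi=\eta\cos^22\theta-\tfrac\eta2\cos4\theta+O(\eta^2)=\tfrac\eta2+O(\eta^2).$$

Fix $\eta$ small enough to make this positive. The function $\varphi=e^{-\alpha\psi}$ is homogeneous of degree $-2\alpha$, and $\mathcal L\varphi=\varphi\,(-\alpha\mathcal L\psi+O(\alpha^2|Y|^{-2}))$. So for small $\alpha>0$ there is $c_0>0$ with $v\,\mathcal L\varphi\le-c_0|Y|^{-2\alpha-2}$.

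We now correct for the mode. Let $k_q(Y)$ be the main term of (9), averaged over the demon's choice in mode $q$. Let $P^\theta$ be the transition matrix of the modes, which is irreducible. The stationary mean of $k_q$ is $v\,\mathcal L\varphi$, so the system

$$w_q-\sum_{q'}P^\theta_{qq'}w_{q'}=k_q-v\,\mathcal L\varphi,\qquad\sum_qw_q=0$$

has a unique solution. It is smooth in $Y\ne0$ and homogeneous of degree $-2\alpha-2$.

The expected change of $\varphi(Y)+w_q(Y)$ is then $v\,\mathcal L\varphi+O(|Y|^{-2\alpha-3})$. Outside a disc containing $F$, this function is therefore a positive super-martingale that tends to $0$ at infinity. By optional stopping, from a sufficiently distant state the probability of approaching that disc is below one. This contradicts AST, since $R$ is infinite.

The claim is proved. Applying (F2) to real and imaginary parts gives $u$ such that

$$E_a\Delta=0\quad\text{and}\quad E_a\Delta^2+\nabla u(a)=0\quad\text{for every action }a.\tag{10}$$

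*Idle actions, in either rank.* Call an action *idle* if $\Delta=0$ on all its branches. Suppose that a frequency were supported on idle actions. Every successor mode of an action in its support would again have an action in its support. From a distant state of $R$, the demon could reach such a mode with positive probability and then keep $Y$ constant forever. So no such frequency exists, and (F3) gives $c$ with

$$\nabla c(a)\le-1\quad\text{for every idle action }a.\tag{11}$$

**C. The formulas decrease.** This step uses only (8) or (10), together with (11). Let $W$ be the right side of (3) or (4) with $C=0$.

An idle action leaves $Y$ unchanged, and in rank 2 it has $\nabla u(a)=0$. So the expected change of $W$ is exactly $\nabla c(a)/Y^2$ or $\nabla c(a)/|Y|^3$, which is negative.

For any other action in rank 1, (8) gives

$$E_aW-W\le-\frac{E_a\Delta^2}{8Y^{3/2}}+O(Y^{-2}).$$

In rank 2, put $\varphi=\log\Lambda$. Then

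$$\varphi_{Y\bar Y}=-\frac1{|Y|^2\Lambda^2},\qquad\varphi_{YY}=-\frac{\Lambda+1}{Y^2\Lambda^2},\qquad D^3\varphi=O(|Y|^{-3}).$$

The term of (4) that contains $u$ is $\mathrm{Re}\,(u(q)\varphi_{YY})$. Its expected change is $\mathrm{Re}\,(\nabla u(a)\varphi_{YY})+O(|Y|^{-3})$, which by (10) cancels the second term of (9). Hence

$$E_aW-W=-\frac{E_a|\Delta|^2}{|Y|^2\Lambda^2}+O(|Y|^{-3}).$$

In both ranks, $W$ tends to infinity and $E_aW<W$ for every action once $|Y|$ is large.

**D. The invariant and the finite table.** We take $I=R\cup F$, and first show that it has the stated shape.

The long-run use of the branches under $\pi_0$ is a positive rational circulation in the mode graph, with displacement $m(\pi_0)$. In rank 2 that displacement is zero. In rank 1, if $R$ is unbounded in direction $\sigma$, then some cycle moves in that direction while $\sigma m(\pi_0)\le0$. Adding a multiple of the cycle makes the displacement zero.

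Clearing denominators and taking an Euler tour gives a closed walk that uses every branch and has displacement zero. So every step can be undone by a directed path of bounded length. By connectedness and translation invariance, any two states with $|z-z'|\le1$ are joined by a directed path of bounded length. Far from $F$ these paths stay in $R$. Thus $R$ contains all distant states in rank 2, and all distant states in direction $\sigma$ in rank 1.

Next let $U:I\to[0,1]$ be the fixed point of the contraction given by

$$U=0\ \text{ on }F,\qquad U=\tfrac12+\tfrac12\max_aE_aU\ \text{ on }R.$$

From a state with $U=1$, the demon could stay among such states forever. So $U<1$ by AST, and $U-E_aU\ge1-U>0$ on $R$. This construction works for any AST invertible loop. If $R$ is finite, it proves (i).

If $R$ is infinite, let $W$ be the formula of Step C at distant states, and $0$ on the rest of $I$, including $F$. Then $W\ge0$, and $W$ decreases strictly in expectation outside a finite set $B\subseteq R$.

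Choose $C'$ so large that $2W+C'U$ decreases strictly in expectation on $B$, and hence on all of $R$. Choose an integer $C\ge0$ that bounds this function on $B$, and put

$$V=\min\,(2W+C'U,\ W+C).$$

At every state of $R$, the minimum is attained by a function that decreases strictly in expectation there. So $V$ is a strict variant. Finally $V=W+C$ wherever $W\ge C$, which is outside a finite set. ∎

### 4.4 Proof of Theorem 4.2

It is decidable whether a polynomial vanishes on an orbit of a finitely generated group of polynomial automorphisms. Close the ideal it generates under substitution of the generators and their inverses; this stops by Hilbert's basis theorem. Then evaluate the resulting ideal generators at the base point.

**(a)** Case (i) of Theorem 4.1 is found by exploring the reachable states. For the other cases we enumerate certificates. A certificate consists of:

- the words $\rho_i,g_i$ and the transition table behind (6);
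- a finite subset of $\Phi^{-1}(F)$, to serve as the exit set;
- the invariant, the parameters of (3) or (4), and the finite table of exceptional values.

The parameters can be taken algebraic, because the probabilities are rational. The table can be taken rational, because its entries occur in only finitely many strict inequalities.

To check that $\Phi$ preserves branches, verify that $f_e\rho_i=\rho_jg^\delta$, and that the $g_i$ commute, on the orbit of $x_0$ under $g_1,\dots,g_r$. Conditions (8), (10) and (11) can be checked exactly, and invariance is a finite check. The error terms in Step C of §4.3 have computable constants, so they give a radius beyond which $V$ is non-negative and decreases strictly. What remains is a finite list of strict inequalities between computable reals, and that is semi-decidable.

An accepted certificate proves AST by Theorem 3.2. The proof of Theorem 4.1 supplies a certificate for every AST loop.

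**(b)** Choose an odd prime $\ell$ dividing no denominator in $x_0$, the updates or their inverses. Compute generators of $\Gamma_0$ by Schreier's lemma, and test whether they commute on $O_0$.

If they do not, search for $y$ satisfying (B1) or (B2). Poonen's series is explicit and can be computed modulo any power of $\ell$, so the search succeeds and gives a computable $\gamma$. Step A of §4.3 then gives a bound that $|R|$ must obey if the loop is AST. Explore $R$ up to that bound. Either the bound is exceeded and the loop is not AST, or only a finite Markov chain remains to be analysed.

If they do commute, use homogeneous coordinates, so that the updates are matrices. Let $E$ be the linear span of $O_0$. On $E$, the generators of $\Gamma_0$ generate a commutative algebra $\mathcal A$, and $A\mapsto Ax_0$ is a linear bijection from $\mathcal A$ to $E$. Questions about the orbit thus become multiplicative equations between commuting matrices.

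For commuting invertible rational matrices $A_1,\dots,A_k,A$, the set of integer solutions of $A_1^{z_1}\cdots A_k^{z_k}=A$ is computable [Babai et al. 1996]. So we can compute $H$, the rank $r$, the lattice form and its exit set. If $r=0$ the chain is finite. If $r\ge3$ we again have a computable $\gamma$. Otherwise $\pi_0$ is the only frequency, and we distinguish three cases by $m=m(\pi_0)$.

- *$m=0$.* Conditions (8) or (10), and (11), follow directly from (F2) and (F3), since not every action is idle. By Step C of §4.3, the walk returns almost surely to a finite set. By the Euler tour of Step D, it is irreducible. So it is recurrent, and the loop is AST exactly when the exit set of the lattice form is non-empty.
- *$m\ne0$ and $r=2$.* By Step B, AST requires $R$ to be finite. Take two closed walks with independent displacements. From any state beyond a computable radius, repeating one of them gives an infinite path that avoids $F$. So a finite $R$ lies within that radius, and exploration decides the question.
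- *$m\ne0$ and $r=1$.* By Step B and the strong law, the loop is AST exactly when $R$ is bounded in the direction of $m$. This is decidable, because the reachable set of a one-counter automaton is effectively regular [Büchi 1964]. ∎

## 5 Case Studies

### 5.1 The Multiplicative Walk

*Description of the loop.* This is Program (1), started at $x=6$.

*Proof of almost-sure termination.* Introduce ghost counters with $x=2^{z_1}3^{z_2}$, and let $Y=z_1+\omega z_2$ where $\omega$ is a primitive cube root of unity. The three steps are $1,\omega,\omega^2$, so $E\Delta=E\Delta^2=0$. The drift is zero and the exit $z=0$ is on the lattice, so the loop is AST by §4.4. Outside a finite set its variant is

$$C+\log\log\,(z_1^2-z_1z_2+z_2^2).$$

With multipliers $2,3,5,1/30$ the rank is 3, and the loop is not AST.

### 5.2 The Shearing Walk

*Description of the loop.* This is Program (2), started at $(1,0)$.

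*Refutation of almost-sure termination.* Every finite-index subgroup contains the $N$-th powers of $x:=x+1$ and $y:=y+x$ for some $N\ge1$. Their commutator adds $\pm N^2$ to $y$, so it moves every point. Hence (II) fails and (I) holds. Since $R$ is infinite, the loop is not AST. The same argument applies to every choice of positive rational branch probabilities.

### 5.3 The Demonic Planar Walk

*Description of the loop.* The integer variables $x,y$ move while $x^2+y^2>1$. In each iteration the demon chooses between a uniform step to one of the four axis neighbours and a uniform step to one of the four diagonal neighbours.

*Proof of almost-sure termination.* With $Y=x+iy$, both actions have $E\Delta=E\Delta^2=0$. By Step C of §4.3, an infinite run almost surely returns to a fixed finite set infinitely often. Each action has a branch that reduces $x^2+y^2$. So the chance of exit after each return is bounded below, and the loop is AST.

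Now replace the diagonal action by a symmetric axis step that is horizontal with probability $2/3$. No $T$ makes both actions isotropic. So (10) fails, and the loop is not AST from any non-exit state.

## 6 Review of Mathematical Literature on Recurrence

Pólya proved that the symmetric walk on $\mathbb Z^r$ is recurrent just when $r\le2$. Varopoulos, answering a question of Kesten, showed that a finitely generated group carries a recurrent adapted walk only if it has a finite-index subgroup $\mathbb Z^r$ with $r\le2$; see Woess [2000]. Guivarc'h and Raja [2012] prove an analogue for closed linear groups over local fields, and study examples of homogeneous spaces.

The state of a loop moves on an *orbit*, and the theorem for groups does not carry over to orbits. For example, the shift of $\mathbb Z$ and one transposition generate a group with no abelian subgroup of finite index, yet the orbit $\mathbb Z$ is recurrent. Le Boudec and Matte Bon [2022] discuss many large groups with slowly growing orbits, and prove lower bounds on growth for classes of solvable groups.

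For polynomial actions the classical answer is restored. To our knowledge, Theorem 4.3 and the following consequence are new.

**Corollary 6.1 (Pólya's theorem for polynomial automorphisms).** *Apply to $x_0\in K^n$ independent random polynomial automorphisms, drawn from a fixed finitely supported distribution with rational probabilities. The walk returns to $x_0$ almost surely if and only if it has a lattice form of rank at most 2 and zero drift.*

*Proof.* Sufficiency was shown in §4.4, by an argument that concerns only the lattice form.

Conversely, suppose that the walk is recurrent. If it can reach only finitely many points, the updates permute them, so $O$ is finite and (I) fails. Otherwise infinitely many points reach $x_0$ almost surely, and (I) fails by Step A of §4.3. So (II) holds, and (6) is a lattice form. With non-zero drift, the walk would visit the finite fibre over $x_0$ only finitely often. ∎

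Several ideas in the proofs come from earlier work.

- The interpolation of iterates is due to Bell [2006] and Poonen [2014]. Bass and Lubotzky [1983] and Cantat and Xie [2018] applied $\ell$-adic methods to whole groups of automorphisms, the latter using the associated vector fields.
- Giving weight $\nu$ to a $\nu$-fold commutator follows the Bass–Guivarc'h growth formula for nilpotent groups. Gamburd and Shahshahani [2004] use commutators to adjust successive $\ell$-adic digits.
- The averaging argument is that of Coulhon and Saloff-Coste [1993], and the passage from isoperimetry to transience is Varopoulos's.
- The lattice calculations use Lamperti's Lyapunov-function method, presented by Menshikov, Popov and Wade [2016]. They also show that steering the covariance can make a zero-drift planar walk transient.

## 7 Review of Related Work on Termination

**McIver et al. [2018]** supply the proof rule, and the question that this paper starts from. **Majumdar and Sathiyanarayana [2025]** prove the rule complete relative to arithmetic, for discrete programs with bounded nondeterminism. **Abate et al. [2026]** extend complete super-martingale reasoning to $\omega$-regular properties. Those results cover many more programs than ours. Theorem 4.1 adds, for its class, a fixed shape for the variant and a finite certificate.

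**Giesl, Giesl and Hark [2019]** decide AST for loops with constant increments and one linear guard. **Brázdil et al. [2010]** treat one-counter Markov decision processes, and our rank-1 analysis is close to theirs. **Finkel, Haddad and Ye [2023]** allow certain counter-dependent probabilities. In those models the counters are given in the program text. Here the updates need not commute or even be linear, and the existence of the counters is the main thing proved.

**Kannan and Lipton [1986]** decide whether iterating one rational matrix takes a given vector to another. **Babai et al. [1996]** solve multiplicative equations for several commuting matrices. Theorem 4.2(b) shows that the almost-sure version of the orbit problem is decidable for any finite set of invertible rational matrices.

## 8 Theoretical Issues, Limitations and Caveats

### 8.1 Why Probability One, and Why Invertibility?

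There is a finitely generated subgroup of $\mathrm{SL}_4(\mathbb Z)$ with undecidable membership problem [Mihailova 1958]. Let the state be a matrix, initially the identity. Multiply it by random generators and their inverses until it equals a given matrix. This loop is covered by Theorem 4.2(b), but whether it terminates with positive probability is undecidable.

Now multiply by random $3\times3$ integer matrices that may be singular, and exit at the zero matrix. This loop is AST exactly when some product is zero, because every finite word almost surely occurs in the random sequence. That question is undecidable [Paterson 1970], so Theorem 4.2(b) fails without invertibility.

### 8.2 How Much Nondeterminism?

With demonic choice, AST is undecidable already for translations of $\mathbb Z^2$ with finitely many modes (Appendix A). So Theorem 4.2(a) cannot be improved to decidability.

### 8.3 Why Finitely Many Exit States?

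Theorem 4.2(a) fails for general polynomial guards. Let $D$ be an integer polynomial in $z=(z_1,\dots,z_k)$. Start from $z=0$ and $y=w=1$, with guard $yw\ne0$. The demon may execute $y:=y-1$, or, for any $i$,

$$y:=y+2D(z)^2-2;\quad z_i:=z_i+1;\quad(w:=w+1\ \oplus\ w:=w-1).$$

All these assignments are invertible.

If $D$ has no zero in $\mathbb N^k$, then $y$ stays positive until exit. Since $w$ is a symmetric walk, actions of the second kind almost surely occur only finitely often. After that the first action ends the loop.

If $D$ has a zero, then with positive probability the demon can steer $z$ to a minimal one, lower $y$ to $1$, and jump to $y=-1$. It can then decrement forever.

So the loop is AST exactly when $D$ has no zero in $\mathbb N^k$, and that is not semi-decidable [Matiyasevich 1970].

### 8.4 What Is Not Covered

The probabilities and the control may not depend on $x$, except through the guard. This excludes the state-dependent case studies of McIver et al. [2018].

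We also do not decide AST for non-affine updates without demonic choice. That problem includes deciding whether the iterates of a single polynomial automorphism take one given point to another.

## 9 Conclusion

For loops with invertible polynomial updates, constant probabilities, strongly connected control and finitely many exit states, the walks on the line and the plane account for all infinite-state almost-sure termination. Two formulas and a finite table therefore suffice for the variant rule, even with demonic choice. For rational affine updates without demonic choice, the same structure gives a decision procedure. Whether comparable closed forms exist for finite-to-one polynomial updates remains open.

## Appendix A. Undecidability with Demonic Choice [from §8.2]

Take a one-dimensional cellular automaton with three-cell neighbourhoods. Initially it has a start symbol in cell $0$ and blanks elsewhere. Such automata simulate Turing machines, so it is undecidable whether a given symbol $h$ ever appears.

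We build a loop on positions $(i,j)\in\mathbb Z^2$. Each mode makes a claim about the position and has a list of moves. A move is a next mode together with a displacement.

| Mode | Claim | Moves |
|---|---|---|
| roam | false | to $h$, by $0$ |
| origin | $i=j=0$ | none |
| left | $j=0$ and $i>0$ | to left or origin, by $(-1,0)$ |
| right | $j=0$ and $i<0$ | to right or origin, by $(1,0)$ |
| symbol $s$ | $j\ge0$, and cell $i$ holds $s$ at time $j$ | by $0$: to each triple that produces $s$; to origin if $s$ is the start symbol; to left or right if $s$ is blank |
| triple $(s_{-1},s_0,s_1)$ | $j\ge1$, and each cell $i+k$ holds $s_k$ at time $j-1$ | one action for each $k$: to $s_k$, by $(k,-1)$ |

Only the triple modes have more than one action. Add to every action the move "to roam, by $(1,0)$".

An action selects one of its moves uniformly, and performs it with probability $1/4$. With probability $1/4$ each, it instead uses one of the other three rotations of the displacement through right angles, and goes to roam. So every action has $E\Delta=E\Delta^2=0$, and none is idle.

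Start in roam, and exit at $(\text{origin},0,0)$. Discard the modes that are unreachable from roam, so that the mode graph is strongly connected.

Suppose that $h$ never appears. Every state with a false claim then has an action whose successors all have false claims. So the demon avoids the exit forever.

Suppose instead that $h$ appears in cell $i$ at time $j$. From a true claim, the exit is reached in boundedly many steps with probability bounded below, whatever the demon does. This follows by induction on the time coordinate, and at time $0$ on the distance from the origin. From any state, the run can enter roam, walk to $(i,j)$ and enter mode $h$. By Step C of §4.3, an infinite run almost surely returns to a fixed finite set infinitely often. So the loop is AST.

Thus the loop is AST if and only if $h$ appears. ∎
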